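# Steiner-tree type algorithms attain the information-theoretic threshold on every graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A connected community $S$ of $k$ nodes is hidden in a known graph on $n$ nodes. Each node carries a Gaussian signal, with mean $\mu$ inside $S$ and mean $0$ outside. Chiang, Lam, Liu and Poor (2013) showed that Steiner-tree type algorithms find most of $S$ when the graph comes from a sparse homogeneous random model and $\mu$ is a sufficiently large constant.

We prove that on *every* graph the problem has a single threshold, and that polynomial time suffices to reach it. Let $k\ge C\log n$, and suppose that some estimator, however slow, finds a constant fraction of $S$ among $O(k)$ nodes at signal $\mu_0$. First, if $\mu_0$ is a constant, then at every $\mu>\mu_0$ a polynomial-time tree-growing algorithm finds all but an arbitrarily small fraction of $S$ among $O(k)$ nodes. Second, if $\mu_0\to\infty$, as large hubs can force, a simpler algorithm does so at signal $(1+\eta)\mu_0$, for any fixed $\eta>0$, and returns exactly $k$ nodes.

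## 1 Introduction

Suppose that a noisy score is available for each protein in an interaction network, or for each user of a social network, and that we want one group which is known only to be connected. The usual method is to join high-scoring nodes by a cheap tree (Dittrich et al., 2008; Bailly-Bechet et al., 2011). Chiang et al. (2013) gave a statistical explanation of its success. They argued that assuming connectivity instead of density avoids the computational barriers of community detection, and they asked how much knowing the network is worth. Their work leads to two questions.

**Is there really no computational barrier?** For dense structures, efficient algorithms appear to need a much stronger signal than exhaustive search (Ma and Wu, 2015). For connected structures the likelihood is still NP-hard to maximize. An approximation algorithm can be paid for with a stronger signal, but this says nothing about signals near the threshold.

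**Is the value of a network one number?** An arbitrary graph may mix expanders, grids, cliques and hubs. Finding one percent of the community might then require a weaker signal than finding ninety-nine percent of it.

We answer both questions, for Gaussian signals and all graphs.

### 1.1 Existing results

**Connected communities.** Chiang et al. (2013) treat random graphs whose degrees have exponential tails, with $k$ a small power of $n$ and a sufficiently strong signal. They also give a negative result for power law graphs. For the related testing problem, Arias-Castro et al. (2008) find the exact threshold for a path in a regular tree. Other graphs and families are studied by Addario-Berry et al. (2010), Arias-Castro et al. (2011), and Qian and Saligrama (2014). Hegde et al. (2015) use Steiner approximations for sparse recovery, at a constant-factor loss. Chitra et al. (2021) study the bias of maximum likelihood.

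**Sharp thresholds.** Niles-Weed and Zadik (2020) characterize all-or-nothing transitions in Gaussian additive models through the divergence from pure noise. Hou and Liu (2026) obtain sharp thresholds for families that satisfy an overlap condition and have diverging entropy per coordinate. Lee et al. (2025) relate minimax recovery in a Bernoulli model to fractional expectation thresholds. These general results do not supply efficient algorithms. Indeed, Choi et al. (2026) give evidence of computational gaps in testing even for thickened paths and cycles.

### 1.2 Our contribution

**Bounded signals.** If any estimator finds a constant fraction of every connected $k$-set at signal $\mu_0$, then a polynomial-time algorithm finds almost all of it at any larger signal (Theorem 4.1). Both are allowed to return $O(k)$ nodes. Thus the statistical and computational thresholds coincide, and so do the thresholds for partial and nearly complete recovery. Nothing is assumed about degrees, expansion or randomness. Maximum likelihood can miss this threshold by an arbitrarily large amount.

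**Growing signals.** When the required signal diverges, the same conclusion holds within a factor $1+\eta$, and the output has exactly $k$ nodes (Theorem 5.1).

### 1.3 Organization

Section 2 gives the model and outlines the argument. Section 3 proves the lower bound on which both algorithms rest. Sections 4 and 5 treat bounded and growing signals.

## 2 The model

**The community and the signals.** The graph $G=(V,E)$ is connected and has $n$ nodes. The community $S$ is an arbitrary set of $k$ nodes that induces a connected subgraph. We observe
$$X=\mu\mathbf 1_S+Z,\qquad Z\sim N(0,I_V).$$
The algorithm knows $G$, $k$ and $\mu$. Real arithmetic and Gaussian samples have unit cost. "With high probability" means with probability $1-o(1)$ as $n\to\infty$, uniformly in $G$ and $S$.

**Detectors.** As in Chiang et al. (2013), an *$(\alpha,\beta)$-detector* returns $\hat S$ with $|\hat S|\le\alpha k$ and $|S\setminus\hat S|\le\beta k$, with high probability. Our benchmark is much weaker. For $\theta\in(0,1)$, a *$\theta$-weak detector* is any randomized rule with
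$$|\hat S|\le k/\theta\quad\text{and}\quad \mathbb E|\hat S\cap S|\ge\theta k\quad\text{for every connected $k$-set }S .$$

**Highlight of results and techniques.** We never compute the threshold. We show instead that if noise could mislead our algorithm, then one could construct communities that defeat every detector. There are three steps.

1. If a random set attached to a fixed connected set is almost invisible, then so is a union of independent copies of it. This union gives a whole community that cannot be found.
2. Consequently, when a weak detector exists, most of the community lies within a bounded distance of a posterior sample. A sketch that records one node in $R$ is then almost determined by the data.
3. It follows that a union bound over sketches is valid all the way down to the threshold, provided each sketch is tested by the right average of likelihood ratios.

The algorithm grows a tree by attaching paths, as in the Steiner heuristic of Takahashi and Matsuyama (1980), and tests the sketch of each path. Summing over sketches is inspired by coarse-graining for directed polymers (Comets and Vargas, 2006; Lacoin, 2010). The individual tests are growth-optimal in the sense of Grünwald et al. (2024).

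**Notation.** Let $N_\rho(A)$ be the set of nodes within distance $\rho$ of $A$, including $A$, and let $N=N_1$. Let $P_A$ be the law of $\mu\mathbf 1_A+Z$, let $Q=P_\emptyset$, and let
$$L_A=\frac{dP_A}{dQ}=\exp\Big(\mu\sum_{v\in A}X_v-\frac{\mu^2|A|}2\Big).$$
For a measure $w$ on sets, write $L_w=\sum_Aw(A)L_A$ and $P_w=\sum_Aw(A)P_A$. We write $D$ for relative entropy and $W_2$ for quadratic Wasserstein distance. Logarithms are natural.

**Standard facts.** We use the following.

**(F1)** For a random set $A$, let $\Psi(s)=D(\mathrm{law}(\sqrt s\,\mathbf 1_A+Z)\,\|\,Q)$, and let $q_s$ be the posterior mean of $\mathbf 1_A$ given this observation. Then $\Psi'(s)=\frac12\mathbb E\|q_s\|^2$, which is nondecreasing in $s$ (Guo et al., 2005).

**(F2)** $W_2^2(P,N(m,I))\le2D(P\,\|\,N(m,I))$ for every law $P$ (Talagrand, 1996).

**(F3)** If $w$ is a distribution on $s$-sets, then $\log L_w$ is nondecreasing in each coordinate and $\mu\sqrt s$-Lipschitz. By Gaussian concentration, under any $P_A$ each of its tails at distance $u$ from its mean is at most $e^{-u^2/(2\mu^2s)}$.

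**(F4)** Let $\xi$ be fresh standard Gaussian noise and $0<\lambda<1$. For fixed $S$, the vectors $\lambda X+\sqrt{1-\lambda^2}\,\xi$ and $\sqrt{1-\lambda^2}\,X-\lambda\xi$ are independent observations of $S$, with signals $\lambda\mu$ and $\sqrt{1-\lambda^2}\,\mu$.

**(F5)** A set of size at most $y$ has at most $(ey/x)^x$ subsets of size at most $x$, for $0<x\le y$. Given one seed in each component of a node set $M$, we can recover $M$ by repeatedly asking whether the first unexamined neighbor of the known part belongs to $M$. The answers form a string of at most $|N(M)|$ bits with at most $|M|$ ones. In particular, at most $n(e\Delta)^s$ connected sets $T$ satisfy $|T|\le s$ and $|N(T)|\le\Delta s$.

## 3 Lower bound

We state the lower bound in contrapositive form: if a weak detector exists, no sizable attached set can be hidden. Our standing hypothesis is

> **(H)** A $\theta$-weak detector exists at signal $\mu_0>0$, and $\mu=(1+\eta)\mu_0$ with $\eta>0$.

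Put $\ell=\lfloor\theta k/20\rfloor$. We always assume that $\ell$ is large in terms of the constants under discussion.

**Definition 3.1.** *A* base *is a nonempty connected set of at most $3\ell$ nodes. A set $A$ is* $(b,\delta)$-attached *to a base $B$ if $b\ell\le|A|\le3\ell$ and $A\cup B\cup F$ is connected for some $F$ with $|F|\le\delta\ell$.*

**Theorem 3.2.** *Assume (H) and let $b\in(0,1)$. There is $\delta\in(0,1)$ with the following property. Let $B$ be a fixed base, and let $A$ be a random set that is $(b,\delta)$-attached to $B$. For any random vector $X$ jointly distributed with $A$,*
$$\mathbb E\,D(\mathrm{law}(X\mid A)\,\|\,P_A)+D(\mathrm{law}(X)\,\|\,Q)\ \ge\ \delta\mu^2\ell-\log(3\ell).\tag{1}$$
*Both $\delta$ and the required size of $\ell$ depend only on $\theta,\eta,b$.*

*Proof.* Suppose that (1) fails. Implied constants below depend only on $\theta,\eta,b$.

*One copy is close to noise.* On average, conditioning on $|A|$ leaves the first term of (1) unchanged and increases the second by $I(X;|A|)\le\log(3\ell)$. We may therefore assume that $|A|=a$ is fixed and that the two terms sum to at most $\delta\mu^2\ell$. Let $\pi$ be the law of $A$. Apply (F2) to the second term, and conditionally on $A$ to the first. The triangle inequality gives
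$$W_2(P_\pi,Q)\le2\mu\sqrt{\delta\ell}.\tag{2}$$
Comparing means, $m=\mathbb E\mathbf 1_A$ satisfies $\|m\|^2\le4\delta\ell$.

*Several copies are close to noise.* Let $J=\lfloor(k-3\ell)/(a+\delta\ell)\rfloor$, so that $1\le J=O(1)$. Draw $A_1,\dots,A_J$ independently from $\pi$, with connecting sets $F_1,\dots,F_J$, and put $Y=\sum_i\mathbf 1_{A_i}$. Convolving two laws with a common law does not increase $W_2$. Removing the copies one at a time and using (2), we get
$$W_2(\mathrm{law}(\mu Y+Z),Q)\le2J\mu\sqrt{\delta\ell}.\tag{3}$$

*The copies form a community.* Enlarge $B$ to a fixed connected set $B'$ of size $k-\lceil J(a+\delta\ell)\rceil$. This number lies in $[3\ell,7\ell]$. The set $B'\cup\bigcup_i(A_i\cup F_i)$ is connected and has at most $k$ nodes. Extend it to a connected $k$-set $S$.

Put $A^*=S\setminus B'$ and $A^\circ=(\bigcup_iA_i)\setminus B'$. Then
$$\|Y-\mathbf 1_{A^\circ}\|_1=Ja-|A^\circ|\le\sum_i|A_i\cap B'|+\sum_{i<j}|A_i\cap A_j|.$$
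The right side has expectation at most $J\|m\|\sqrt{7\ell}+J^2\|m\|^2=O(\sqrt\delta\,\ell)$. Also $A^\circ\subseteq A^*$ and $|A^*|\le Ja+J\delta\ell+1$. Since $\|Y-\mathbf 1_{A^*}\|_\infty\le J$, it follows that $\mathbb E\|Y-\mathbf 1_{A^*}\|^2=O(\sqrt\delta\,\ell)$. With (3),
$$W_2^2(\mathrm{law}(\mu\mathbf 1_{A^*}+Z),Q)=O(\mu^2\sqrt\delta\,\ell).\tag{4}$$

*This community defeats the detector.* Let $\mu_1=(1+\eta/2)\mu_0$ and $\lambda=\mu_1/\mu$. The channel $x\mapsto\lambda x+\sqrt{1-\lambda^2}\,\xi$ preserves $Q$ and lowers the signal to $\mu_1$. Its output laws at $x$ and $y$ have relative entropy $\lambda^2\|x-y\|^2/(2-2\lambda^2)$. By (4) and joint convexity of relative entropy, the function $\Psi$ associated with $A^*$ satisfies $\Psi(\mu_1^2)=O(\mu^2\sqrt\delta\,\ell)$. By (F1), the posterior mean $q$ of $\mathbf 1_{A^*}$ at signal $\mu_0$ satisfies
$$\mathbb E\|q\|^2\le\frac{2\Psi(\mu_1^2)}{\mu_1^2-\mu_0^2}=O(\sqrt\delta\,\ell).$$
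Add the known vector $\mu_0\mathbf 1_{B'}$ to $\mu_0\mathbf 1_{A^*}+Z$, and run the weak detector. By Cauchy–Schwarz,
$$\theta k\le|B'|+\mathbb E\langle q,\mathbf 1_{\hat S}\rangle\le\tfrac7{20}\theta k+O(\delta^{1/4}k).$$
This is false for small $\delta$. □

From here to the end of Section 4, constants may also depend on $\mu$.

**Corollary 3.3.** *Assume (H). For each $b\in(0,1)$ there is $\delta\in(0,1)$ such that every distribution $w$ on sets $(b,\delta)$-attached to a fixed base satisfies*
$$D(P_w\|Q)\ge\delta\ell,\tag{5}$$
$$Q(L_w\ge e^{-\delta\ell})\le e^{-\delta\ell}.\tag{6}$$
*There is also a constant $\Delta_0\ge1$ such that, for every connected $\Gamma$ and every integer $\rho\ge0$,*
$$|N_\rho(\Gamma)|\le\Delta_0^\rho\max(|\Gamma|,\ell).\tag{7}$$

*Proof.* After decreasing $\delta$, Theorem 3.2 says that the left side of (1) is at least $3\delta\ell$. Taking $A\sim w$ and $X\sim P_A$ gives (5).

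Let $p>0$ be the probability in (6). Draw $X$ from $Q$ conditioned on that event, and then draw $A$ with probability $w(A)L_A/L_w$. The joint density relative to $w(A)P_A(dx)$ is at most $e^{\delta\ell}/p$. By the chain rule, the first term in (1) is at most $\delta\ell+\log(1/p)$. The second equals $\log(1/p)$. This proves (6).

Suppose that a base has $g\ell$ neighbors. Form $\ell$ disjoint groups of $g$ neighbors, and let $w$ select one node uniformly and independently from each group. The chi-square bound on relative entropy gives
$$D(P_w\|Q)\le\ell\log\big(1+(e^{\mu^2}-1)/g\big).$$
By (5), $g=O(1)$. Cutting a walk around a spanning tree into stretches of $3\ell$ nodes covers $\Gamma$ by $\lceil2|\Gamma|/(3\ell)\rceil$ bases. This proves (7) for $\rho=1$, and iteration proves the rest. □

## 4 Algorithms for arbitrary graphs

The following is our main theorem.

**Theorem 4.1.** *Fix $\theta,\beta\in(0,1)$ and $0<\mu_0<\bar\mu$. There are constants $\alpha,C$ and a randomized polynomial-time algorithm with the following property. For every connected graph $G$ and every $C\log n\le k\le n$, if a $\theta$-weak detector exists at signal $\mu_0$, then the algorithm is an $(\alpha,\beta)$-detector at signal $\bar\mu$.*

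Consider any sequence $(G_n,k_n)$ with $k_n/\log n\to\infty$. Let $\mu^*\in[0,\infty]$ be the infimum of the signals at which, for some fixed $\theta$, a $\theta$-weak detector exists for all large $n$.

**Corollary 4.2.**

1. *If $\mu>\mu^*$, then for every $\beta>0$ there is a polynomial-time $(O(1),\beta)$-detector.*
2. *If $\mu<\mu^*$, there is no $(O(1),\beta)$-detector for any fixed $\beta<1$.*
3. *$\mu^*$ is the infimum of the signals at which $\min_\pi D(P_\pi\|Q)=\Omega(k)$, where $\pi$ ranges over priors on connected $k$-sets.*
4. *$\mu^*$ is finite if and only if $|N(S)|=O(k)$ uniformly over connected $k$-sets.*

Two remarks precede the proofs.

**The role of $\alpha$.** At a bounded signal, some overhead is unavoidable: in a clique on $2k$ nodes, any output of size $k$ misses a constant fraction of a random community. Our $\alpha$ and the exponent of the running time depend on $\theta,\beta,\mu_0,\bar\mu$, and they are large. We do not claim the best $\alpha$ for a given $\beta$.

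**Maximum likelihood does not attain $\mu^*$.** Take a chain of $k^2$ cliques of fixed size $g$, with consecutive cliques completely joined, and attach a path of $3k$ nodes to one end. Every connected $k$-set lies in $k$ consecutive layers. For any fixed $\mu>0$, the window of $k$ layers with the largest total signal contains almost all of $S$. Thus $\mu^*=0$.

Now place $S$ at the far end of the path. Connected $k$-sets that meet $S$ have total signal at most $(\mu+o(1))k$. Taking the best node in each of $k$ consecutive cliques gives $(m_g+o(1))k$, where $m_g\sim\sqrt{2\log g}$ is the expected maximum of $g$ standard Gaussians. So maximum likelihood misses $S$ entirely whenever $\mu<m_g$.

For the proof, put $\mu=(\mu_0+\bar\mu)/2$, so that (H) holds. By (F4), we split the input into an observation $X$ at signal $\mu$ and an independent observation $X'$ at a constant signal $\nu>0$. Only the last step of the algorithm uses $X'$.

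### 4.1 Posterior samples stay near the community

**Lemma 4.3.** *For every $b\in(0,1)$ there is a constant $\rho$ with the following property. Let $\pi$ be any prior on bases containing a fixed node $r$. Draw $S\sim\pi$ and $X\sim P_S$, and let $S'$ be a posterior sample given $X$. Then, uniformly in $\pi$,*
$$\Pr\big(|S\setminus N_\rho(S')|>b\ell\big)=o(1)\qquad\text{as }\ell\to\infty .$$

*Proof.* The pair $(S,S')$ is exchangeable, so it suffices to bound $|S'\setminus N_\rho(S)|$. Take $\delta$ from Corollary 3.3, and fix a spanning tree of each $T$ in the support of $\pi$.

Call $A\subseteq T\setminus\{r\}$ *simple in $T$* if at most $\zeta\ell$ tree edges join $A$ to $T\setminus A$. These edges determine $A$. Hence we can choose a constant $\zeta\in(0,\delta]$ such that every $T$ has at most $e^{\delta\ell/4}$ simple subsets. Put
$$M(X)=\sum_T\pi(T)\sum_{A\text{ simple in }T}L_{T\setminus A}(X).$$
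Since $X$ has density $L_\pi$ relative to $Q$, we have $\mathbb E[M/L_\pi]=\mathbb E_QM\le e^{\delta\ell/4}$. Thus, with probability $1-o(1)$,
$$M\le e^{\delta\ell/2}L_\pi.\tag{8}$$

Choose $\rho$ with $\sum_{j=1}^\rho1/j>3/\zeta$. Call $T$ *far* if $|T\setminus N_\rho(S)|>b\ell$. For a far $T$, let $e_j$ count its tree edges with exactly one endpoint in $N_j(S)$. Each edge is counted for at most one $j$, so $\sum_je_j\le3\ell$. Therefore $je_j\le\zeta\ell$ for some $1\le j\le\rho$. Assign $T$ to the least such $j$.

The set $A=T\setminus N_j(S)$ is simple in $T$. Each of its tree components meets a crossing edge, and each crossing edge can be joined to $S$ using at most $j$ additional nodes. So $A$ is also $(b,\delta)$-attached to $S$. Define
$$w_j(A)=\sum_{\substack{T\text{ assigned to }j\\ T\setminus N_j(S)=A}}\pi(T)L_{T\setminus A}(X).$$
This measure has mass at most $M(X)$, and it is determined by $S$ and the signals in $N_j(S)$. Conditionally on these, the signals outside $N_j(S)$ are independent standard Gaussians, and every set in the support of $w_j$ lies there. Applying (6) to each nonzero $w_j$, after normalization, gives $L_{w_j}\le e^{-\delta\ell}M$ for all $j$, with probability at least $1-\rho e^{-\delta\ell}$. On this event and (8), the posterior mass of the far sets is
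$$\sum_jL_{w_j}/L_\pi\le\rho e^{-\delta\ell/2}.\qquad\square$$

### 4.2 A union bound that reaches the threshold

Let $R$ and $\Delta$ be positive integers.

**Definition 4.4.** *For a nonempty set $c$ of nodes, put $s(c)=R|c|$ and*
$$\mathcal F(c)=\{T\text{ connected}:\ c\subseteq T\subseteq N_R(c),\ |T|=s(c),\ |N(T)|\le\Delta s(c)\}.$$
*If $\mathcal F(c)\ne\emptyset$, we call $c$ a* sketch *and its nodes* pins*, and we put*
$$\kappa(c)=\min\{D(P_w\|Q):w\text{ is a distribution on }\mathcal F(c)\}.$$
*A* layout *consists of a collection $\mathcal C$ of sketches at pairwise distance at least $2R+2$, and a set $F$, such that $F\cup\bigcup_{c\in\mathcal C}T_c$ is connected for all choices $T_c\in\mathcal F(c)$. Its* weight *is $|F|+\sum_{c\in\mathcal C}s(c)$. We write $\kappa(\mathcal C)=\sum_{c\in\mathcal C}\kappa(c)$.*

In a layout, the sets $N_R(c)$ are connected, disjoint and nonadjacent. So $\mathcal C$ is determined by the set $\Pi$ of all its pins, through the components of $N_R(\Pi)$.

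**Proposition 4.5.** *There are constants $R$ and $\delta_0,\epsilon_0>0$ such that the following holds for every $\Delta$. Let $\mathfrak L$ be the set of collections $\mathcal C$ that form a layout of weight in $[\ell,3\ell]$ with some $F$ of size at most $\epsilon_0\ell$. Then*
$$\sum_{\mathcal C\in\mathfrak L}e^{-\kappa(\mathcal C)}\le ne^{-\delta_0\ell/2}.$$

*Proof.* Take $\delta_0$ from Corollary 3.3 with $b=1/2$, and put $\epsilon_0=\min\{1/2,\delta_0/(2\mu^2)\}$. Fix a node $r$, and let $\Xi$ be the part of the sum in which $r$ is a pin. It suffices to show that $\log\Xi\le-\delta_0\ell/2$ when $\Xi>0$.

Draw $\mathcal C$ from this part with probability $e^{-\kappa(\mathcal C)}/\Xi$, and fix a suitable $F$ for each $\mathcal C$. Draw the sets $T_c$ independently from the minimizers in Definition 4.4. Put $S=F\cup\bigcup_cT_c$ and draw $X\sim P_S$.

The set $S$ is connected, contains $r$, and has size in $[\ell/2,3\ell]$. By (5) with base $\{r\}$, we have $D(\mathrm{law}(X)\|Q)\ge\delta_0\ell$. On the other hand,
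$$D(\mathrm{law}(X\mid\mathcal C)\|Q)\le\kappa(\mathcal C)+\mu^2|F|/2.$$
Indeed, without $F$ the divergence is exactly $\kappa(\mathcal C)$, because the sets $N_R(c)$ are disjoint. Including $F$ replaces its coordinates by independent $N(\mu,1)$ variables. Subtracting the two bounds gives $I(\mathcal C;X)\le\mathbb E\kappa(\mathcal C)-3\delta_0\ell/4$. Therefore
$$\log\Xi=H(\mathcal C)-\mathbb E\kappa(\mathcal C)\le H(\mathcal C\mid X)-3\delta_0\ell/4.\tag{9}$$

Let $S'$ be a posterior sample of $S$ given $X$. By data processing, $H(\mathcal C\mid X)\le H(\Pi\mid S')$. Take a small constant $b$, and take $\rho$ from Lemma 4.3. Suppose that $|S\setminus N_\rho(S')|\le b\ell$. Let $M$ be the union of those components of $S\setminus N_\rho(S')$ that contain pins. Since $S$ is connected and meets $S'$, each such component has a node in $N_{\rho+1}(S')$. Choose one as its seed.

Given $S'$, we describe $\Pi$ in two steps.

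- List the seeds and the pins in $N_\rho(S')$. These are at most $|\Pi|\le3\ell/R$ nodes of $N_{\rho+1}(S')$, a set of size at most $3\Delta_0^{\rho+1}\ell$ by (7).
- Describe $M$ from its seeds as in (F5), using at most $|N(S)|\le3\Delta_0\ell$ bits, of which at most $b\ell$ are ones. Then say which nodes of $M$ are pins.

The complementary event has probability $o(1)$. On it, exploring $S$ from $r$ and marking the pins takes $O(\ell)$ bits. Hence
$$H(\Pi\mid S')\le\frac{3\ell}R\log(eR\Delta_0^{\rho+1})+b\ell\log\frac{6e\Delta_0}b+o(\ell).$$
Choose $b$ small, which fixes $\rho$, and then choose $R$ large. The right side is then at most $\delta_0\ell/4$, and (9) completes the proof. □

### 4.3 The algorithm

Fix $R,\delta_0,\epsilon_0$ as above. Choose $\epsilon>0$ with $13\epsilon\le\epsilon_0$ and $(6+13\mu^2)\epsilon\le\delta_0/4$, and put $\Delta=\lceil8\Delta_0/\epsilon\rceil$. Choose a multiple $s_0$ of $R$ with
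$$s_0\ge16R/\epsilon,\qquad\sum_{s\ge s_0}e^{-\epsilon^2s/(2\mu^2)}\le\beta/4.\tag{10}$$
Let $t$ be the least multiple of $R$ above $\max\{s_0,4\mu^2\epsilon^{-2}\log n\}$. We take $C$ large enough that $t\le\epsilon\ell$ and $ne^{-\delta_0\ell/4}\le1/n$.

By (F5), there are only polynomially many connected sets with $|T|\le t$ and $|N(T)|\le\Delta t$. We can list them by adding one node at a time, since connected subsets inherit both bounds. Each has at most $2^t$ subsets. So we can list, in polynomial time, all sketches with $s(c)\le t$ together with their families $\mathcal F(c)$.

**Lemma 4.6.** *In polynomial time, without using $X$, one can compute for all these sketches a distribution $w_c$ on $\mathcal F(c)$ and a number $\tau_c$ such that, with high probability,*
$$\mathbb E_{P_T}\log L_{w_c}\ \ge\ \tau_c\ \ge\ \kappa(c)-3\qquad\text{for all $c$ and all }T\in\mathcal F(c).$$

*Proof.* Put $g_w(T)=\mathbb E_{P_T}\log L_w$. Jensen's inequality gives $|g_w(T)|\le\mu^2t$, and
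$$\sum_Tw(T)g_w(T)=D(P_w\|Q)\ge\kappa(c).$$
By (F3), sampling estimates $g_w(T)$ within $1$, with any inverse-polynomial failure probability, in polynomial time.

Run multiplicative weights on $\mathcal F(c)$, using such estimates $\hat g_j$ of $g_{w_j}$ as the losses in round $j$. After $J=O((1+\mu^2t)^2\log(2|\mathcal F(c)|))$ rounds, the average regret is at most $1$ (Freund and Schapire, 1997). Thus
$$\min_T\frac1J\sum_j\hat g_j(T)\ge\frac1J\sum_j\sum_Tw_j(T)\hat g_j(T)-1\ge\kappa(c)-2.$$
Let $\tau_c$ be the left side minus $1$, and let $w_c$ be the average of the $w_j$. Concavity of $w\mapsto g_w(T)$ gives the claim. □

We condition on the success of this computation. A sketch is *accepted* if $s_0\le s(c)\le t$ and
$$\log L_{w_c}(X)\ge\tau_c-\epsilon s(c).$$

Sets with many neighbors will be added without a test. Call a connected set $T$ a *hub set* if $|T|\le t$, if $|N(T)|>\Delta\max(|T|,s_0)$, and if $T$ is either a single node or a listed set plus one node. Hub sets can also be listed in polynomial time. We need the following observation.

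> **(∗)** If $T$ is connected, $s_0\le|T|\le t$ and $|N(T)|>\Delta|T|$, then every $x\in T$ lies in a hub set contained in $T$.

To see this, grow a connected subset of $T$ from $x$, and stop when its neighborhood first has more than $\Delta|T|$ nodes.

**The algorithm.**

- *Step 1. Grow a tree from each node $r$.* Start with $F=\{r\}$ and $\mathcal C=\emptyset$. Let $K$ denote the current union of $F$ and the pins. Call $T$ *eligible* if $2R+2\le\mathrm{dist}(T,K)\le3R+1$. Make either of the following moves for as long as one is possible.
  - Choose an eligible hub set $T$. Add to $F$ both $T$ and the interior of a shortest path from $T$ to $K$.
  - Choose an accepted sketch $c$ for which some $T\in\mathcal F(c)$ is eligible. Add to $F$ the interior of a shortest path from $c$ to $K$, and add $c$ to $\mathcal C$.
- *Step 2. Thicken.* Put $U_r=N_{s_0+2R}(K)$. Discard it if $|U_r|>\alpha_1k$, where $\alpha_1=\Delta_0^{s_0+2R}/\epsilon$.
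- *Step 3. Select.* Start with $\hat S=\emptyset$. While some remaining $U_r$ satisfies $\sum_{v\in U_r\setminus\hat S}X'_v>\nu\beta k/4$, add it to $\hat S$.

Every move enlarges $K$, so the running time is polynomial. Throughout Step 1, $(\mathcal C,F)$ is a layout.

### 4.4 The analysis

Fix the true community $S$ and a root $r\in S$.

**Lemma 4.7.** *With high probability, $|U_r|\le\alpha_1k$.*

*Proof.* Let $\omega$ be the final weight. The set $K$ lies in a connected set $\Gamma$ of at most $\omega$ nodes. By (7), it suffices to rule out $\omega>k/\epsilon$. Suppose that this occurs.

*Few nodes are untested.* The chosen hub sets have disjoint neighborhoods inside $N(\Gamma)$. So the sum of $\max(|T|,s_0)$ over these sets is at most $\Delta_0\omega/\Delta$. A hub move adds at most $2\max(|T|,s_0)$ nodes to $F$. A sketch move adds at most $4R$ nodes to $F$ and at least $s_0$ to the weight. Hence
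$$|F|\le1+2\Delta_0\omega/\Delta+4R\omega/s_0\le\epsilon\omega.$$

*Some part of the layout is almost pure noise.* In the graph induced by $K$, identify the pins of each sketch. The resulting graph is connected. Give each node of $F$ weight $1$ and penalty $1$. Give each sketch weight $s(c)$ and penalty
$$d(c)=\min\{s(c),|S\cap N_R(c)|\}.$$
The total penalty is at most $\epsilon\omega+k\le2\epsilon\omega$.

Root a spanning tree of this graph. Choose a deepest node $x$ whose proper descendants weigh at least $\ell$. Each child subtree of $x$ weighs less than $\ell+t$. Remove child subtrees until the removed part weighs at least $\ell$. Together with $x$, this part is connected and weighs at most $2\ell+2t\le3\ell$. Repeat while the remaining weight exceeds $2\ell$.

The removed parts are disjoint and weigh at least $\omega-2\ell\ge\omega/2$ in total. So one of them has penalty at most $4\epsilon$ times its weight. With its node $x$, it forms a layout of weight in $[\ell,3\ell]$ and penalty at most $12\epsilon\ell+t\le13\epsilon\ell$. Thus some $\mathcal C'\in\mathfrak L$ with $\sum_{c\in\mathcal C'}d(c)\le13\epsilon\ell$ has all its sketches accepted.

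*This is unlikely.* Fix any $\mathcal C'\in\mathfrak L$ satisfying this penalty bound. Since $3\le\epsilon s_0$, acceptance of all its sketches implies
$$\prod_{c\in\mathcal C'}L_{w_c}\ge e^{\kappa(\mathcal C')-6\epsilon\ell}.$$
The factors depend on disjoint sets of signals. Since $\mathbb E_{P_S}L_T=e^{\mu^2|S\cap T|}$, their product has mean at most $e^{13\mu^2\epsilon\ell}$. By Markov's inequality and Proposition 4.5, the total probability is at most
$$e^{(6+13\mu^2)\epsilon\ell}\sum_{\mathcal C'\in\mathfrak L}e^{-\kappa(\mathcal C')}\le ne^{-\delta_0\ell/4}\le1/n.\qquad\square$$

**Lemma 4.8.** *With high probability, $|S\setminus U_r|\le\beta k/2$.*

*Proof.* Fix a spanning tree of $S$. For $v\in S$ and a multiple $s$ of $R$ in $[s_0,t]$, let $T(v,s)$ consist of the first $s$ nodes on the tree path from $v$ to $r$, if there are that many. Let $c(v,s)$ consist of its nodes in positions $1,R+1,\dots,s-R+1$.

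Say that $(v,s)$ *fails* if $|N(T(v,s))|\le\Delta s$ but $c(v,s)$ is not accepted. The neighborhood bound puts $T(v,s)$ in $\mathcal F(c(v,s))$, and $T(v,s)\subseteq S$. So Lemma 4.6, together with the monotonicity and concentration in (F3), gives
$$\Pr((v,s)\text{ fails})\le e^{-\epsilon^2s/(2\mu^2)}.\tag{11}$$
In particular, with probability at least $1-1/n$, no pair $(v,t)$ fails.

Let $Y_s$ count the failing pairs with second coordinate $s$. The test of $c(v,s)$ reads only nodes reachable from $v$ in fewer than $s$ steps through nodes of degree less than $\Delta s$. For fixed $s$, each test therefore shares signals with boundedly many others, and $\mathrm{Var}\,Y_s=O_s(k)$. By (10), (11) and Chebyshev's inequality, $\sum_{s\le s_1}Y_s\le\beta k/3$ with high probability for every fixed $s_1$. By Markov's inequality, the probability that $\sum_{s>s_1}Y_s>\beta k/6$ is arbitrarily small when $s_1$ is large. Hence $\sum_sY_s\le\beta k/2$ with high probability.

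Now take $v\in S\setminus U_r$, and let $v=v_1,v_2,\dots$ be its path to $r$. Let $v_{m+1}$ be the first node of this path in $N_{2R+1}(K)$, for the final $K$. Since $v\notin U_r$, we have $m\ge s_0$. Put
$$T=\begin{cases}T(v,R\lfloor m/R\rfloor)&\text{if }m\le t,\\ T(v_{m-t+1},t)&\text{if }m>t.\end{cases}$$
Every node of $T$ is at distance at least $2R+2$ from $K$, and its last node is at distance at most $3R+1$. So $T$ is eligible.

If $|N(T)|>\Delta|T|$, then (∗) applied to that last node gives an eligible hub set. This is impossible, because Step 1 has stopped. For the same reason the sketch of $T$ is not accepted, so the pair defining $T$ fails. If no pair with second coordinate $t$ fails, we must have $m\le t$, and $v$ itself belongs to a failing pair. Thus $|S\setminus U_r|\le\sum_sY_s$. □

*Proof of Theorem 4.1.* By Lemmas 4.7 and 4.8, with high probability some retained $U_r$ misses at most $\beta k/2$ members. Condition on the retained sets, which are independent of $X'$.

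There are $n^{O(1/\beta)}$ sets obtained by subtracting at most $8/\beta$ retained sets from one retained set. Each has at most $\alpha_1k$ nodes. For $C$ large, a union bound shows that with high probability the noise in $X'$ sums to at most $\nu\beta k/8$ in absolute value on all of them.

On this event, each round of Step 3 adds more than $\beta k/8$ members of $S$. There are therefore at most $8/\beta$ rounds, and $|\hat S|\le8\alpha_1k/\beta$. At termination, $|(S\cap U_r)\setminus\hat S|\le3\beta k/8$. Hence $|S\setminus\hat S|\le\beta k$. □

*Proof of Corollary 4.2.* Part 1 is Theorem 4.1. Part 2 holds because an $(\alpha,\beta)$-detector, truncated to $\alpha k$ nodes, is a weak detector.

For part 3, let $q$ be the posterior mean of $\mathbf 1_S$ under $\pi$. By Cauchy–Schwarz, a $\theta$-weak detector forces $\mathbb E\|q\|^2\ge\theta^3k$. By (F1), $D(P_\pi\|Q)=\Omega(k)$ at every larger signal. Conversely, suppose that $D(P_\pi\|Q)\ge\theta\mu^2k$ for every $\pi$. Then (F1) gives $\mathbb E\|q\|^2\ge2\theta k$. The set $\{v:q_v\ge\theta\}$ has at most $k/\theta$ nodes and contains at least $\mathbb E\|q\|^2-\theta k\ge\theta k$ members in expectation. The minimax theorem yields a weak detector.

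In part 4, necessity is (7). Conversely, if $|N(S)|=O(k)$ uniformly, then (F5) shows that there are $e^{O(k)}$ connected $k$-sets. One that misses at least half of $S$ has higher likelihood than $S$ with probability at most $e^{-\mu^2k/8}$. So maximum likelihood is a weak detector for a large enough constant $\mu$. □

## 5 The strong signal case: why truncating and connecting is optimal

By Corollary 4.2, no constant signal suffices when some community has many more than $k$ neighbors. This is the obstruction that Chiang et al. (2013) found in power law graphs. The transition remains sharp on such graphs, and a procedure close to their truncate-and-connect heuristic attains it.

**Theorem 5.1.** *Fix $\theta,\beta\in(0,1)$ and $\eta>0$. Let $k\ge\log n$, and suppose that a $\theta$-weak detector exists at a signal $\mu_0=\mu_0(n)\to\infty$. Then there is a $(1,\beta)$-detector at signal $(1+\eta)\mu_0$ whose running time is polynomial, with an absolute exponent.*

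**The algorithm.** Use (F4) to obtain $X$ at signal $(1+2\eta/3)\mu_0$ and an independent $X'$ at a signal $\nu\to\infty$. Put $\mu=(1+\eta/3)\mu_0$ and $b=\beta/8$, and take $\delta$ from Theorem 3.2 for these values. Put $\epsilon=\theta\min(b,\delta)/200$ and $t=\lceil\log n\rceil$.

- *Step 1. Truncate.* Mark the nodes with $X_v\ge\mu$.
- *Step 2. Connect.* For each $r$, start with $\Gamma_r=\{r\}$. While possible, add a path $T$ of at most $t$ nodes that is disjoint from $\Gamma_r$, has an endpoint adjacent to $\Gamma_r$, and has at most $\epsilon|T|$ unmarked nodes.
- *Step 3. Select.* Trim or extend each $\Gamma_r$ to $k$ nodes, and return the set with the largest sum of $X'$.

Color coding finds a path with $s$ nodes, a prescribed endpoint and minimum node weight in time $2^{O(s)}n^{O(1)}$ (Alon et al., 1995). This gives the stated running time.

*Proof.* A nonmember is marked with probability $p\le e^{-\mu^2/2}$, and a member is unmarked with probability $p'=o(1)$. Fix $r\in S$.

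*Few members are missed.* Fix a spanning tree of $S$. Call a path with $s$ nodes *bad* if more than $\epsilon s$ of them are unmarked. This has probability at most $\sigma^s$, where $\sigma=2(p')^\epsilon=o(1)$. With high probability, no rootward tree path with $t$ nodes is bad. By Markov's inequality, with high probability at most $\beta k/4$ nodes start a bad rootward path.

For $v\in S\setminus\Gamma_r$, follow its rootward path until just before it enters the final $\Gamma_r$. If this segment had more than $t$ nodes, its last $t$ nodes could be added. So it has at most $t$ nodes, and it must be bad. Hence $|S\setminus\Gamma_r|\le\beta k/4$.

*Noise contains no marked attached set.* Fix a base $B$. Let $u$ be the probability that some fully marked subset of $V\setminus S$ is $(b,\delta)$-attached to $B$. We show that $u=o(1)$, using the idea of planting a spread distribution from Mossel et al. (2022).

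Suppose $u>0$. Let $\pi$ be the law of the first such set in a fixed order, conditioned on its existence. Then $\pi(A\supseteq I)\le p^{|I|}/u$ for every $I$. Plant $A\sim\pi$ in fresh noise at signal $\mu$. Applying Jensen's inequality to the coordinates outside $A$ gives
$$\begin{aligned}D(P_\pi\|Q)&\le\mathbb E\log\sum_{A'}\pi(A')L_{A'\cap A}\\&\le\log(1/u)+\mathbb E\sum_{v\in A}\log(1+pL_{\{v\}})\\&\le\log(1/u)+3\ell(1+\mu).\end{aligned}$$
The last step uses $pL_{\{v\}}\le e^{\mu Z_v}$ for $v\in A$. Theorem 3.2 bounds the left side below by $\delta\mu^2\ell-\log(3\ell)$. Since $\delta$ does not depend on $\mu$, and $\mu\to\infty$, we get $u=o(1)$.

*Few nonmembers are included.* Cover $S$ by at most $k/\ell=O(1)$ fixed bases contained in $S$, using a walk around its spanning tree. Suppose that $|\Gamma_r\setminus S|$ reaches $\beta k/4$, and consider the first time it does. Then $|\Gamma_r|\le3k$, so $\Gamma_r$ has at most $1+3\epsilon k\le\min(b,\delta)\ell$ unmarked nodes.

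Every component of $\Gamma_r\setminus S$ is adjacent to one of the bases. For some base $B$, the adjacent components contain at least $\beta\ell/4=2b\ell$ nodes in total. Choose $\lceil2b\ell\rceil$ of these nodes whose union with $B$ is connected, and delete the unmarked ones. What remains is marked, disjoint from $S$, and $(b,\delta)$-attached to $B$. By the preceding step, this has probability $o(1)$.

Thus, with high probability, trimming removes at most $\beta k/4$ nodes, and the candidate for $r$ misses at most $\beta k/2$ members. The noise in $X'$ sums to $O(\sqrt{k\log n})=o(\nu k)$ on all $n$ candidates simultaneously, with high probability. The selected candidate therefore misses at most $\beta k/2+o(k)\le\beta k$ members. □
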